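# Open Newton Methods for Underdetermined Piecewise Smooth Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radons, Lehmann, Streubel and Griewank proved that Newton's method by successive piecewise linearization converges quadratically to an isolated root of a square system, provided the linearization at the root is locally open. The secant variant converges with order $(1+\sqrt5)/2$. We extend this theorem, with unchanged algorithms and rates, to $m\le n$ equations in $n$ unknowns and to nonisolated roots. We also determine exactly the dimensions in which metric regularity alone guarantees convergence: they are $m\le2$ and $m=n$, and at nonisolated roots also $m=n-1$. In all other dimensions a folded Hopf map yields a metrically regular system for which no Newton step exists from any point outside the root set. For arbitrary $m\le n$ we prove convergence under a rank condition, under a dimension condition on the root set, or under a kink qualification. For infinitely differentiable elementals, the right-hand sides for which metric regularity does not suffice form a set of Hausdorff dimension at most $m-3$. This bound is attained.

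**Keywords** Piecewise Linearization, Newton's Method, Nonisolated Roots, Metric Regularity, Mapping Degree, Hopf Map

## 1 Introduction

This article is concerned with the equation
$$F(x)=0,\qquad F:\mathcal D\subseteq\mathbb R^n\to\mathbb R^m,\qquad 1\le m\le n,$$
where $\mathcal D$ is open and $F$ is piecewise smooth. Our focus is the case $m<n$, which occurs in feasibility problems and in the corrector step of continuation methods. The root set $S=F^{-1}(0)$ may have corners and branch points, and the Clarke Jacobian may contain matrices of any rank.

We assume that $F$ is *piecewise composite smooth* (PCS). That is, it is given by a finite evaluation procedure made of constants, sums, differences, products, univariate functions with locally Lipschitz derivative on open domains, and the absolute value. Replacing the smooth elementals by tangents or secants gives piecewise linear (PL) models [Gri13, GSL+18]. We write $\lozenge_{\check x}^{\hat x}F$ for the secant model at $\check x,\hat x$. The tangent model at $\hat x$ is $\lozenge_{\hat x}F=\lozenge_{\hat x}^{\hat x}F$. The two methods under study are Algorithms 1 and 2 of [RLSG18], which we state together.

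> **Algorithm 1: Generalized Newton in Tangent or Secant Mode**
>
> **Step 0:** Choose $x_0,x_1$ near a root.
>
> **Step $k\ge1$:** Put $\check x_k=x_k$ (tangent mode) or $\check x_k=x_{k-1}$ (secant mode). Let $x_{k+1}$ be any root of $\lozenge_{\check x_k}^{x_k}F$ nearest to $x_k$.

For $m=n$, local convergence was shown in [GSL+18] when the model at the root $x^*$ is locally bijective. In [RLSG18, Thm. 3.9] this was weakened to local openness. Openness holds in particular if $F$ is *metrically regular* at $x^*$, which means that for some $\mu>0$
$$\operatorname{dist}(x,F^{-1}(y))\le\mu\|y-F(x)\|\quad\text{for all }(x,y)\text{ near }(x^*,F(x^*)).\tag{1}$$
Both proofs need the root to be isolated. For smooth $F$, however, (1) says that $DF(x^*)$ is surjective, and Newton's method with shortest steps converges for all $m\le n$, cf. [Ben66]. One would therefore expect (1) to suffice for PCS functions too.

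The answer turns out to depend on the dimensions. In Section 3.2 we prove that under (1) both modes converge at their usual rates, to an asymptotically nearest root, in each of the following cases:

- $m=n$, or $m\le2$, or a corank computed from $\lozenge_{x^*}F$ is at most two;
- $n=m+1$ and $x^*$ is not isolated;
- $S$ is $(n-m)$-dimensional at all small scales, for example a Lipschitz manifold of that dimension.

In the first two items, (1) can be weakened to an openness condition on the models. For $m=n$ that condition is exactly the hypothesis of [RLSG18], so their theorem is a special case of ours. Section 3.3 shows that the restrictions on the dimensions are sharp. Section 4 treats linearly independent kinks and bounds the set of exceptional right-hand sides, both for arbitrary $m\le n$.

The difficulty is that the models approximate the values of $F$ but not its slopes. They need not inherit metric regularity (Remark 2.6), so arguments based on small Lipschitz perturbations, as for the point-based approximations of [Rob94], do not apply. Other uses of metric regularity in nonsmooth Newton methods can be found in [HKMP12, KK18]. For underdetermined nonsmooth systems, Pinta [Pin25] proves superlinear decay of $\operatorname{dist}(x_k,S)$ for pseudoinverse steps. His assumptions include a Lipschitz continuous projection onto $S$, which excludes even $|\sin x_1|-|x_2|=0$ near the origin. The LP-Newton method [FFH14] handles nonisolated roots by solving a relaxed subproblem. Here the model equation is solved exactly, and its solvability is the main issue.

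## 2 Algorithmic Piecewise Linearization

Norms are Euclidean unless indicated otherwise, and $B_r(x)$ is a closed ball. Throughout, $x^*$ is a root of the PCS function $F$.

### 2.1 Piecewise Linear Functions

We use some standard facts from [Sch12, Ch. 2]. A PL function $P:\mathbb R^n\to\mathbb R^m$ is a continuous selection of finitely many affine functions. It can be evaluated by linear operations and absolute values. It is affine on each *cell* of some finite hyperplane arrangement, the cells being relatively open convex polyhedra that partition $\mathbb R^n$. If $m=n$, then $P$ is open if and only if it is *coherently oriented*, meaning that its linear parts on the $n$-dimensional cells have the same nonzero determinant sign [Sch12, Prop. 2.3.7].

For small $d$ we have $P(u+d)=P(u)+P'(u;d)$. The directional derivative $P'(u;\cdot)$ is PL and positively homogeneous, and it depends only on the cell containing $u$. By homogeneity it is open if and only if $P$ is open near $u$. Put
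$$\kappa(P)=\min_{u}\ \min_{\|\lambda\|=1}\ \max_{\|d\|\le1}\ \lambda^\top P'(u;d).$$
The following is the PL case of the known criteria for metric regularity, cf. [Mor06].

**Lemma 2.1.** (Openness) *For a PL function $P$ the following are equivalent:*

1. *$P$ is open.*
2. *No function $\lambda^\top P$ with $\lambda\ne0$ has a local maximizer.*
3. *$\kappa(P)>0$.*

*In this case $\operatorname{dist}(u,P^{-1}(y))\le\frac2{\kappa(P)}\|y-P(u)\|$ for all $u$ and $y$.*

*Proof.* Clearly 1 implies 2. Further, 2 implies 3, because there are finitely many cells and the unit sphere is compact.

Let $\kappa=\kappa(P)>0$ and let $w$ minimize the coercive function $\|y-P(w)\|+\frac\kappa2\|w-u\|$. If $P(w)\ne y$, let $\lambda$ be the unit vector along $y-P(w)$ and choose $\|d\|\le1$ with $\lambda^\top P'(w;d)\ge\kappa$. The minimized function then has derivative at most $-\kappa/2$ in direction $d$, which is impossible. So $P(w)=y$, and comparison with the value at $u$ gives the estimate. The estimate implies 1. ∎

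### 2.2 Piecewise Linearization

Let $v_i(x)$ be the quantities computed by the procedure, beginning with the components of $x$. Write $\check v_i=v_i(\check x)$ and $\hat v_i=v_i(\hat x)$. The model $\lozenge_{\check x}^{\hat x}F(x)$ is computed from the input $x$ by the rules
$$\tilde v_i=\hat v_i+\sum_jc_{ij}(\tilde v_j-\hat v_j)\ \text{ for a smooth operation},\qquad \tilde v_i=|\tilde v_j|\ \text{ for }v_i=|v_j|.\tag{2}$$
For sums and differences the slopes $c_{ij}$ are $\pm1$. For a product $v_jv_l$ they are $(\check v_l+\hat v_l)/2$ and $(\check v_j+\hat v_j)/2$. For $\varphi(v_j)$ the slope is the divided difference of $\varphi$ at $\check v_j,\hat v_j$, or the derivative if these coincide.

Thus the model is exact at $\hat x$, and it reproduces linear operations and absolute values unchanged. The slopes depend continuously on $(\check x,\hat x)$. We denote their values at $(x^*,x^*)$ by $c^*_{ij}$.

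**Proposition 2.2.** (Approximation quality [GSL+18, Prop. 3.2]) *There are a ball $\mathcal K$ about $x^*$ and constants $\beta,\gamma>0$ such that $F$ is $\beta$-Lipschitz on $\mathcal K$ and*
$$\|F(x)-\lozenge_{\check x}^{\hat x}F(x)\|\le\tfrac\gamma2\|x-\check x\|\,\|x-\hat x\|\qquad(x,\check x,\hat x\in\mathcal K).\tag{3}$$

The arguments $z_1,\dots,z_s$ of the absolute values are the *switching variables*. Eliminating all other intermediates from (2) gives the *abs-normal form* (ANF)
$$z=c+Zx+L|z|,\qquad y=b+Jx+Y|z|.\tag{4}$$
Here $L$ is strictly lower triangular, and all coefficients depend continuously on $(\check x,\hat x)$.

Call $\sigma\in\{-1,0,1\}^s$ *admissible* at $x$ if $|z_i(x)|=\sigma_iz_i(x)$ for all $i$. Replacing each $|z_i|$ by $\sigma_iz_i$ in the procedure gives smooth functions $v_i^\sigma$, $z_i^\sigma$ and $F^\sigma$ on an open set $U_\sigma$. If $\sigma$ is admissible at $x$, then $x\in U_\sigma$ and these functions take the original values at $x$. Let $g^\sigma$ be the vector of those $z_i^\sigma$ for which $\sigma_i=0$, and define
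$$\operatorname{corank}(F,x)=m-\min_{\sigma\text{ admissible at }x}\operatorname{rank}\Big(DF^\sigma(x)\big|_{\ker Dg^\sigma(x)}\Big).$$
This number is at most $m$. It can be computed from the tangent ANF at $x$, since with $\Sigma=\operatorname{diag}(\sigma)$ we have $Dz^\sigma=(I-L\Sigma)^{-1}Z$ and $DF^\sigma=J+Y\Sigma\,Dz^\sigma$.

### 2.3 Limiting Linearizations

The iteration may converge to a root other than $x^*$, so the models at neighboring roots matter as well. We capture them by rescaling, as is customary in geometric measure theory.

**Definition 2.3.** (Limiting linearization) For roots $a_k\to x^*$ and positive numbers $r_k\to0$ put
$$F_k(u)=F(a_k+r_ku)/r_k.\tag{5}$$
A locally uniform limit of such a sequence is a *limiting linearization* at $x^*$. We say that *$F$ has open linearizations at $x^*$* if all these limits are open maps.

By (3), the same limits arise if $F$ is replaced by $\lozenge_{a_k}F$ in (5). The choice $a_k=x^*$ always gives the limit $P_0=(\lozenge_{x^*}F)'(x^*;\cdot)$. Consequently, if $a_k\ne x^*$ are roots tending to $x^*$, then every accumulation point of $(a_k-x^*)/\|a_k-x^*\|$ is a zero of $P_0$.

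**Lemma 2.4.** (Structure of the limits) *Every sequence (5) has a locally uniformly convergent subsequence. Every limiting linearization $P$ is PL and has the following properties.*

1. *Either $P=P_0(a+\cdot)$ for a zero $a$ of $P_0$, or there is a unit vector $d$ with $P_0(d)=0$ and $P(u+td)=P(u)$ for all $u\in\mathbb R^n$, $t\in\mathbb R$.*
2. *For every $u$ there is a $\sigma$, admissible at $x^*$, such that*
$$P(u+w+e)=P(u+w)+DF^\sigma(x^*)e$$
*for all sufficiently small $w\in\mathbb R^n$ and $e\in\ker Dg^\sigma(x^*)$.*

*Proof.* Pass to a subsequence along which $v_j(a_k)/r_k\to\zeta_j\in[-\infty,\infty]$ for every switching variable $v_j$. By induction along the procedure, $(v_i(a_k+r_ku)-v_i(a_k))/r_k$ converges locally uniformly to a PL function $V_i(u)$. For a smooth operation, continuous differentiability gives $V_i=\sum_jc_{ij}^*V_j$. For $v_i=|v_j|$ we get
$$V_i=|\zeta_j+V_j|-|\zeta_j|\ \text{ if $\zeta_j$ is finite},\qquad V_i=\pm V_j\ \text{ if }\zeta_j=\pm\infty.\tag{6}$$

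*Property 1.* Let $\rho_k=\|a_k-x^*\|$. If $\rho_k/r_k$ has a bounded subsequence, we may assume $(a_k-x^*)/r_k\to a$. Then $P=P_0(a+\cdot)$ and $P_0(a)=P(0)=0$.

Otherwise $r_k=o(\rho_k)$. Since the $v_i$ are locally Lipschitz, we may assume that the limits
$$d=\lim\frac{a_k-x^*}{\rho_k},\qquad\dot v_i=\lim\frac{v_i(a_k)-v_i(x^*)}{\rho_k}$$
exist. As noted above, $P_0(d)=0$. We claim that $V_i(u+td)=V_i(u)+t\dot v_i$ for all $u$ and $t$. This holds for the inputs and is preserved by smooth operations. Now let $v_i=|v_j|$.

- If $\zeta_j$ is finite, then $v_j(a_k)=O(r_k)=o(\rho_k)$. Hence $v_j(x^*)=0$ and $\dot v_j=\dot v_i=0$.
- If $\zeta_j=\pm\infty$, then $v_i=\pm v_j$ at $a_k$ for large $k$, and so also at $x^*$. Hence $\dot v_i=\pm\dot v_j$.

In both cases (6) gives the claim. The outputs have $\dot v_i=0$, because $a_k$ and $x^*$ are roots.

*Property 2.* Assign to each switching variable $v_j$ the sign of $\zeta_j+V_j(u)$. The resulting $\sigma$ is admissible, since $v_j(x^*)\ne0$ forces $\zeta_j$ to be infinite and of the same sign. We claim that $V_i(u+w+e)=V_i(u+w)+Dv_i^\sigma(x^*)e$ for small $w$ and $e$ as in the statement. Again only $v_i=|v_j|$ needs attention. If the assigned sign is $\pm1$, then $V_i\mp V_j$ is constant near $u$, and $v_i^\sigma=\pm v_j^\sigma$. If it is $0$, then $Dv_j^\sigma(x^*)e=0$. Adding $e$ therefore changes neither $V_j$ nor $V_i$, in agreement with $v_i^\sigma=0$. ∎

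**Proposition 2.5.** (Sufficient conditions for open linearizations)

1. *If $F$ is metrically regular at $x^*$, it has open linearizations there.*
2. *If $m=n$, then $F$ has open linearizations at $x^*$ if and only if $\lozenge_{x^*}F$ is coherently oriented near $x^*$. In this case $x^*$ is an isolated root.*

*Proof.* 1. Let $F_k\to P$ and fix $u$ and $y$. For large $k$, (1) provides points $u_k$ with
$$F_k(u_k)=y,\qquad\|u_k-u\|\le\mu\|y-F_k(u)\|.\tag{7}$$
An accumulation point $w$ satisfies $P(w)=y$ and $\|w-u\|\le\mu\|y-P(u)\|$. So $P$ is open.

2. Coherent orientation near $x^*$ is equivalent to openness of $P_0$, so it is necessary. If it holds, then $P_0^{-1}(0)=\{0\}$. Hence $x^*$ is isolated, and by Lemma 2.4.1 the only limiting linearization is $P_0$. ∎

**Remark 2.6.** (Nearby models need not be open) Evaluate the identity on $\mathbb R$ as $F(x)=x+|x-\tau|-|x|$ with $\tau=|x\cdot x|-x\cdot x$. The tangent model at $a>0$ equals $2a^2-(1+4a)x$ for small $x>0$, and it equals $x$ for $x>a/2$. So it is not open on $(0,a)$. Metric regularity therefore does not provide a common neighborhood on which all nearby models are open. This answers the question in [RLSG18, Rem. 3.11] in the negative.

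## 3 Generalized Newton Methods at Nonisolated Roots

**Definition 3.1.** (Newton operator and fast convergence) Let
$$N(\check x,\hat x)=\arg\min\{\|x-\hat x\|:\lozenge_{\check x}^{\hat x}F(x)=0\}.$$
We say that Algorithm 1 *converges fast at $x^*$* if there is $\Lambda>0$ with the following property. For each $\varepsilon>0$ there is $R>0$ such that, in either mode and for all $x_0,x_1\in B_R(x^*)$, every run $x_{k+1}\in N(\check x_k,x_k)$ continues indefinitely and converges to a root $x_\infty$, with
$$\|x_{k+1}-x_\infty\|\le\Lambda\,\|x_k-x_\infty\|\,\|\check x_k-x_\infty\|\qquad(k\ge1),\tag{8}$$
$$\|x_1-x_\infty\|\le(1+\varepsilon)\operatorname{dist}(x_1,S).\tag{9}$$

In tangent mode, (8) is Q-quadratic convergence. In secant mode it is the usual recursion that gives R-order at least $(1+\sqrt5)/2$. The argument has three steps:

- under suitable conditions, the zeros of an open PL map survive continuous perturbations;
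- if the zeros of all limiting linearizations survive, then the Newton step exists and is short;
- short steps imply fast convergence.

### 3.1 Mapping Degree and Essential Zeros

A zero $u$ of a continuous map $P:\mathbb R^n\to\mathbb R^m$ is *essential* if, for each $\varepsilon>0$, every continuous map sufficiently close to $P$ in the uniform norm on $B_\varepsilon(u)$ has a zero in that ball. This is a local form of the stable values of [HW41].

We use the Brouwer degree [OR09] as a test. Suppose that for every neighborhood $U$ of $u$ there are a bounded open set $\Omega\subset\mathbb R^m$ and a continuous map $\iota:\bar\Omega\to U$ with
$$0\notin P(\iota(\partial\Omega)),\qquad\deg(P\circ\iota,\Omega,0)\ne0.\tag{10}$$
Then $u$ is essential, because the degree is unchanged by small uniform perturbations.

The first lemma applies the degree argument of [RLSG18] to a transversal slice.

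**Lemma 3.2.** (Zero sets of the expected dimension) *Let $P:\mathbb R^n\to\mathbb R^m$ be open and PL, and let $P(u)=0$. If $P^{-1}(0)$ has dimension at least $n-m$ in every neighborhood of $u$, then $u$ is essential.*

*Proof.* By openness, the linear parts of $P$ on the $n$-dimensional cells are surjective. So for every cell $C$ the convex set $C\cap P^{-1}(0)$ has dimension at most $n-m$. By hypothesis, one of these finitely many sets has dimension $n-m$ and contains points $w$ arbitrarily close to $u$. Let $E$ be its direction space.

Every $n$-dimensional cell whose closure contains $w$ has all of $C$ in its closure. Its linear part therefore vanishes on $E$. It follows that $P'(w;\cdot)$ is invariant under translation by $E$, so its restriction $p$ to $E^\perp\cong\mathbb R^m$ is open.

Hence $p$ is coherently oriented and vanishes only at $0$. Its degree on a ball about $0$ is nonzero, since small regular values are attained and all their preimages count with the same sign. Thus (10) holds for $\iota(d)=w+d$ on a small ball in $E^\perp$. ∎

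The second lemma needs no information on the zero set. It lifts a curve through $P$, a standard device for linearly open maps [BJL+99], and closes the lift by the pigeonhole principle.

**Lemma 3.3.** (Corank at most two) *Let $P:\mathbb R^n\to\mathbb R^m$ be open and PL, and let $P(u)=0$. Suppose there are a subspace $E$ and a linear map $A:E\to\mathbb R^m$ of rank at least $m-2$ such that*
$$P(u+w+e)=P(u+w)+Ae$$
*for all small $w\in\mathbb R^n$ and $e\in E$. Then $u$ is essential.*

*Proof.* If $m=1$, then $P$ takes both signs in every ball about $u$, and the intermediate value theorem applies.

Let $m\ge2$. Passing to $P'(u;\cdot)$, we may assume that $u=0$ and that the identity holds globally. Shrink $E$ so that $\dim E=m-2$ and $A$ is injective. In suitable linear coordinates,
$$P(w,e)=(p(w),\,q(w)+e),\qquad p:\mathbb R^{n-m+2}\to\mathbb R^2=\mathbb C.$$
Composition with the homeomorphism $(w,e)\mapsto(w,e-q(w))$ affects neither openness nor essentiality. So we may assume $q=0$, and then $p$ is open.

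Let $\ell$ be a Lipschitz constant of $p$, let $M$ be its number of cells, and put $\mu=2/\kappa(p)$. Fix an integer $K>\max(4,2\pi\ell\mu)$. For $\rho>0$ put $y_j=\rho\exp(2\pi \mathrm ij/K)$. Lemma 2.1 yields successively points $w_0,\dots,w_{MK}$ with
$$p(w_j)=y_j,\qquad\|w_0\|\le\mu\rho,\qquad\|w_{j+1}-w_j\|\le2\pi\mu\rho/K.$$
They all lie in $B_\varepsilon(0)$, where $\varepsilon=(1+2\pi M)\mu\rho$. On the segment $[w_j,w_{j+1}]$ we have $|p-y_j|<\rho$. So $p$ does not vanish there, and its argument changes by less than $\pi/2$ in modulus. The change is therefore exactly $2\pi/K$.

Two of the $M+1$ points $w_0,w_K,\dots,w_{MK}$ lie in the same cell, say $w_{jK}$ and $w_{lK}$ with $j<l$. On the segment between them $p$ is affine, hence constantly equal to $\rho$. This segment closes the polygon from $w_{jK}$ to $w_{lK}$ to a loop in $B_\varepsilon(0)$. Along this loop $p$ has winding number $l-j\ne0$.

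Extend the loop to a continuous map $\omega$ from the closed unit disc into $B_\varepsilon(0)$, and set $\iota(\xi,e)=(\omega(\xi),e)$ for $\|e\|\le\varepsilon$. Then $P\circ\iota=(p\circ\omega)\times\mathrm{id}$ has no boundary zero and has degree $l-j$. As $\rho$ was arbitrary, the test (10) applies. ∎

### 3.2 Existence of the Newton Step and Convergence

We say that the *step bound* holds at $x^*$ if there is $\mu>0$ such that, for each $\varepsilon\in(0,1)$ and all $\check x,\hat x$ sufficiently close to $x^*$, the set $N(\check x,\hat x)$ is nonempty and its elements $x$ satisfy
$$\|x-\hat x\|\le\min\big\{\mu\|F(\hat x)\|,\ (1+\varepsilon)\operatorname{dist}(\hat x,S)\big\}.\tag{11}$$

**Proposition 3.4.** (Solvability of the models) *If every zero of every limiting linearization at $x^*$ is essential, then the step bound holds at $x^*$.*

*Proof.* If $\hat x\in S$, then $N(\check x,\hat x)=\{\hat x\}$. So consider arbitrary sequences $\check x_k,\hat x_k\to x^*$ with $\hat x_k\notin S$. Let $a_k$ be a root nearest to $\hat x_k$, and put $r_k=\|\hat x_k-a_k\|$. Along a subsequence, the functions (5) converge to some $P$, and the unit vectors $u_k=(\hat x_k-a_k)/r_k$ converge to some $u$.

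We claim that $P(u)\ne0$. Otherwise $u$ is essential, and $F_k$ has a zero in $B_{1/2}(u)$ for large $k$. This gives a root of $F$ closer to $\hat x_k$ than $a_k$, a contradiction. Hence $\|F(\hat x_k)\|/r_k$ does not tend to zero. Since the sequence was arbitrary, there is $\mu_0>0$ with
$$\operatorname{dist}(\hat x,S)\le\mu_0\|F(\hat x)\|\quad\text{for all $\hat x$ near }x^*.\tag{12}$$

Next put $G_k(w)=\lozenge_{\check x_k}^{\hat x_k}F(a_k+r_kw)/r_k$. By (3),
$$\|G_k(w)-F_k(w)\|\le\tfrac\gamma2\|a_k+r_kw-\check x_k\|\,\|w-u_k\|,$$
so $G_k\to P$ uniformly on $B_1(0)$. The origin is an essential zero of $P$. For large $k$ the function $G_k$ therefore has a zero in $B_\varepsilon(0)$, and the model has a root within $(1+\varepsilon)r_k$ of $\hat x_k$.

Thus no sequence of pairs tending to $(x^*,x^*)$ can consist of pairs at which solvability or the second bound in (11) fails. The first bound follows from (12) with $\mu=2\mu_0$. ∎

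The next step is the familiar residual argument for nonisolated solutions, cf. [Ben66, FFH14].

**Proposition 3.5.** (Contraction of the residual) *The step bound at $x^*$ implies fast convergence at $x^*$.*

*Proof.* Given $\varepsilon\in(0,1)$, choose $\delta>0$ such that $B_\delta(x^*)\subseteq\mathcal K$, the bound (11) holds for reference points in this ball, and $12\mu\gamma\delta\le\varepsilon$. Put $R=\delta/(1+2\mu\beta)$ and $f_k=\|F(x_k)\|$, so that $f_1\le\beta R$.

Suppose that $x_0,\dots,x_k\in B_\delta(x^*)$ and $f_j\le2^{1-j}f_1$ for $1\le j\le k$. Then $x_{k+1}$ exists and
$$\|x_{k+1}-x^*\|\le R+\mu\sum_{j=1}^kf_j\le\delta.$$
Since the model vanishes at $x_{k+1}$, (3) gives
$$f_{k+1}\le\tfrac\gamma2\|x_{k+1}-x_k\|\,\|x_{k+1}-\check x_k\|\le\mu\gamma\delta f_k\le\tfrac12f_k.\tag{13}$$
By induction the run continues indefinitely. Its steps are summable, so it converges to a root $x_\infty$, and $e_k=\|x_k-x_\infty\|$ satisfies $e_k\le2\mu f_k$ for $k\ge1$.

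Write $\check e_k=\|\check x_k-x_\infty\|$. All errors are at most $2\delta$, so the first inequality in (13) yields
$$e_{k+1}\le\mu\gamma(e_k+e_{k+1})(\check e_k+e_{k+1})\le\mu\gamma\,e_k\check e_k+6\mu\gamma\delta\,e_{k+1}.$$
This proves (8) with $\Lambda=2\mu\gamma$. In particular $e_2\le\varepsilon e_1/3$. By (11) we also have $e_1\le(1+\varepsilon)\operatorname{dist}(x_1,S)+e_2$. Hence $e_1\le(1+2\varepsilon)\operatorname{dist}(x_1,S)$, which is (9) after halving $\varepsilon$. ∎

For $m<n$, call $S$ *thick at $x^*$* if there is $\theta>0$ with the following property. For all roots $a\in B_\theta(x^*)$ and all $0<r\le\theta$, every cover of $S\cap B_r(a)$ by open balls of radii $\rho_i$ satisfies
$$\sum_i\rho_i^{\,n-m}\ge\theta\, r^{n-m}.$$
This holds if $S$ is locally a bi-Lipschitz image of an open subset of $\mathbb R^{n-m}$.

**Theorem 3.6.** (Quadratic and superlinear convergence) *Let $x^*$ be a root of a PCS function $F:\mathcal D\subseteq\mathbb R^n\to\mathbb R^m$. Suppose that $F$ has open linearizations at $x^*$, as is the case under metric regularity. Then Algorithm 1 converges fast at $x^*$ under each of the following conditions:*

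- *(a) $m=n$.*
- *(b) $n=m+1$ and $x^*$ is not an isolated root.*
- *(c) $\operatorname{corank}(F,x^*)\le2$, which always holds if $m\le2$.*
- *(d) $m<n$, $F$ is metrically regular at $x^*$, and $S$ is thick at $x^*$.*

*Proof.* Let $P=\lim F_k$ be a limiting linearization and let $P(u)=0$. By Propositions 3.4 and 3.5 it suffices to show that $u$ is essential.

(a) The dimension hypothesis of Lemma 3.2 is trivially satisfied.

(b) Since $x^*$ is not isolated, $P_0^{-1}(0)$ is a cone different from $\{0\}$. By Lemma 2.4.1, $P^{-1}(0)$ is a translate of this cone or a union of lines. In either case $u$ lies on a nondegenerate segment of zeros, and Lemma 3.2 applies.

(c) Combine Lemma 2.4.2 with Lemma 3.3.

(d) By (7) there are zeros $u_k\to u$ of $F_k$. Suppose that $P^{-1}(0)\cap B_{2\varepsilon}(u)$ has dimension less than $n-m$ for some $\varepsilon>0$. This compact set then lies in finitely many affine subspaces of dimension less than $n-m$. Cover it by finitely many open balls with $\sum\rho_i^{\,n-m}<\theta\varepsilon^{n-m}$.

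On the rest of $B_{2\varepsilon}(u)$ the function $\|P\|$ has a positive lower bound. So for large $k$ the same balls cover $F_k^{-1}(0)\cap B_\varepsilon(u_k)$. Scaling back contradicts thickness at the root $a_k+r_ku_k$ with radius $\varepsilon r_k$. Hence Lemma 3.2 applies. ∎

By Proposition 2.5.2, case (a) recovers the convergence theorem of [RLSG18].

**Remark 3.7.** (Openness of $\lozenge_{x^*}F$ alone is not enough if $m<n$) The function
$$f(\xi,\eta)=\xi-\tfrac12\big(|\xi+\eta^2|-|\xi-\eta^2|\big)+\xi^3$$
has the open model $\lozenge_0f(\xi,\eta)=\xi$. Let $0<b\le\frac12$ and $0<a\le b^2/4$. On the ball of radius $a/3$ about $(a,b)$, the linearization of $\eta^2$ exceeds $|\xi|$. There the tangent model at $(a,b)$ is $a^3+3a^2(\xi-a)$, so the next iterate is $(2a/3,b)$. Convergence from all these points is only linear.

### 3.3 Counterexample

We now construct an open PL map with a zero that is not essential. We start from the cone over the Hopf fibration, a classical example of an isolated zero with $n>m$, cf. [Mil68, §11].

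**Lemma 3.8.** (A PL Hopf map) *There is an open, positively homogeneous PL map $h:\mathbb R^4\to\mathbb R^3$ with $h^{-1}(0)=\{0\}$.*

*Proof.* For $p=(p',p'')\in\mathbb C^2\setminus\{0\}$ put
$$h_0(p)=\big(2p'\overline{p''},\ |p'|^2-|p''|^2\big)/\|p\|\ \in\mathbb C\times\mathbb R.$$
This is the homogeneous extension of the Hopf map $S^3\to S^2$, which is a surjective submersion. Thus $\|h_0(p)\|=\|p\|$, and $Dh_0(p)$ is surjective and constant along rays. By compactness there is $\kappa_0\in(0,1]$ with $\|Dh_0(p)^\top\lambda\|\ge\kappa_0$ for all $p\ne0$ and all unit vectors $\lambda$.

Give the boundary of $[-1,1]^4$ the Freudenthal triangulation of mesh $1/K$, for an integer $K$. Each tetrahedron has vertices $p_0,\dots,p_3$ such that the vectors $b_j=K(p_j-p_{j-1})$ are the three coordinate vectors parallel to its facet. Let $h$ be linear on the cone over each tetrahedron and equal to $h_0$ at the vertices.

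By Euler's identity and Taylor's theorem, the matrix $A$ of $h$ on such a cone satisfies
$$Ap_0=Dh_0(p_0)p_0,\qquad Ab_j=Dh_0(p_0)b_j+O(1/K).$$
The matrix $[p_0,b_1,b_2,b_3]$ has determinant $\pm1$ and entries bounded by $1$, so its inverse is uniformly bounded. Hence, for large $K$, we have $\|A-Dh_0(p)\|\le\kappa_0/2$ for every cone and every $p\ne0$ in it.

It follows that $\|h(p)-h_0(p)\|\le\|p\|/2$, so $h$ vanishes only at $0$. Let $\lambda$ be a unit vector. At $p\ne0$ we obtain $\max_{\|d\|\le1}\lambda^\top h'(p;d)\ge\kappa_0/2$. At $p=0$, choose a unit vector $d$ with $h_0(d)=\lambda$, so that $\lambda^\top h(d)\ge\frac12$. Therefore $\kappa(h)>0$. ∎

Next we fold the domain so that its image misses a thin cone.

**Lemma 3.9.** (Folding preserves openness) *In suitable linear coordinates $(\xi,t)\in\mathbb R^3\times\mathbb R$ on the domain of $h$, the map*
$$Q(\xi,t)=h\big(\xi,\ \|\xi\|_1-|t|\big)$$
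*is open.*

*Proof.* Take a point $p^*$ in the interior of one of the cones on which $h$ is linear, and let $A$ be the matrix of $h$ there. Then $A$ has rank three and $Ap^*\ne0$. Choose a basis $b_1,b_2,b_3,p^*$ with $b_1$ spanning $\ker A$, and use it to define the coordinates $(\xi,t)$. Put
$$\Gamma=\{t\ge\|\xi\|_1\},\qquad W=\{t\le\|\xi\|_1\}.$$
If the $b_j$ are short enough, then $h=A$ on a neighborhood of $\Gamma\setminus\{0\}$.

The map $(\xi,t)\mapsto(\xi,\|\xi\|_1-|t|)$ is open as a map onto $W$ with the relative topology. Indeed, it is the fold $(\xi,t)\mapsto(\xi,|t|)$ followed by a homeomorphism of the half-space onto $W$. So if $\lambda^\top Q$ has a local maximizer for some $\lambda\ne0$, then $\lambda^\top h|_W$ has a local maximizer $p$. We exclude the three possible positions of $p$.

- If $p$ is interior to $W$, this contradicts the openness of $h$.
- If $p\in\partial\Gamma\setminus\{0\}$, then $p$ lies on a hyperplane $\Pi=\{t=\sigma^\top\xi\}\subseteq W$ with $\sigma\in\{\pm1\}^3$. As $\sigma_1\ne0$, this hyperplane does not contain $\ker A$, so $A\Pi=\mathbb R^3$. Thus $\lambda^\top A$ has no local maximizer on $\Pi$.
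- If $p=0$, then $\lambda^\top h\le0$ on $W$ by homogeneity. Now $h$ is linear on $\Gamma$, which is the convex hull of $\partial\Gamma\subseteq W$. So $\lambda^\top h\le0$ everywhere, again contradicting openness.

Lemma 2.1 completes the proof. ∎

**Theorem 3.10.** (No Newton step exists) *Let $n>m\ge3$. There is a PCS function $F:\mathbb R^n\to\mathbb R^m$, evaluated with constants, $+$, $-$, $\cdot$ and the absolute value only, such that:*

1. *$F$ satisfies (1) for all $x\in\mathbb R^n$ and $y\in\mathbb R^m$, with a single constant.*
2. *$S$ is a linear subspace of dimension $n-m-1$.*
3. *For all $\check x,\hat x\notin S$, equal or not, $\lozenge_{\check x}^{\hat x}F$ has no root in $\mathbb R^n$.*

*Proof.* Write $x=(\xi,t,\eta,w)\in\mathbb R^3\times\mathbb R\times\mathbb R^{m-3}\times\mathbb R^{n-m-1}$. Use the procedure
$$\nu=\|\xi\|_1+|t|+\|\eta\|_1,\qquad q=\nu\cdot\nu,\qquad\tau=|q|-q,$$
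$$F(x)=\big(h(\xi,\ \|\xi\|_1-|t|-\tau),\ \eta\big),$$
where $h$ is evaluated by linear operations and absolute values. Since $\tau=0$, we have $F(x)=(Q(\xi,t),\eta)$. This is an open PL map, so Lemma 2.1 gives the first claim. Its root set is $\{\nu=0\}$, which gives the second.

The only operation altered by (2) is the product. It becomes
$$\tilde q=(\check\nu+\hat\nu)\nu-\check\nu\hat\nu,\qquad\text{and}\qquad\tilde\tau=|\tilde q|-\tilde q\ge0.$$
Because $h^{-1}(0)=\{0\}$, a root of the model must satisfy $\eta=0$, $\xi=0$ and $|t|+\tilde\tau=0$. Hence $\nu=0$ and $\tilde\tau=0$. But $\nu=0$ gives $\tilde\tau=2\check\nu\hat\nu>0$. ∎

**Corollary 3.11.** (Exact range of dimensions) *Fix $1\le m\le n$.*

1. *Metric regularity at a root implies fast convergence there, for all PCS functions from $\mathbb R^n$ to $\mathbb R^m$, if and only if $m\le2$ or $n=m$.*
2. *The same implication restricted to nonisolated roots holds if and only if $m\le2$ or $n\le m+1$.*

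*Proof.* Sufficiency follows from Theorem 3.6. Necessity follows from Theorem 3.10, whose roots are nonisolated when $n\ge m+2$. ∎

**Remark 3.12.** The failure does not depend on a term that vanishes identically. Consider
$$F(x)=\big(h(\xi,\ \|\xi\|_1-|t|+|t|\cdot|t|),\ \eta\big).$$
For $|t|<1$ this equals $(Q(\xi,t-t|t|),\eta)$. Since $t\mapsto t-t|t|$ is a $C^1$ diffeomorphism near $0$, the function $F$ is metrically regular at every point with $t=0$. The first three components of a model vanish only if
$$\xi=0\qquad\text{and}\qquad(|\check t|+|\hat t|-1)\,|t|=|\check t|\,|\hat t|.$$
This is impossible for $0<|\check t|,|\hat t|\le\frac12$. So for every $y\in\{0\}\times\mathbb R^{m-3}$, Algorithm 1 applied to $F-y$ breaks down arbitrarily close to a metrically regular root.

## 4 Convergence in Arbitrary Dimensions

The counterexample has many kinks through one point, and it uses special right-hand sides. We show that it needs both linearly dependent kinks and a right-hand side from a small set.

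### 4.1 Abs-Normal Form and Independent Kinks

Let $\sigma^*=\operatorname{sign}z(x^*)$. The *linear independence kink qualification* (LIKQ) of [GW16] requires $Dg^{\sigma^*}(x^*)$ to have full row rank. It is a local version of the totally switched case in [RLSG18, Sec. 4]. Under LIKQ, the openness hypothesis of that paper suffices as it stands.

**Theorem 4.1.** (Independent kinks) *Let $m\le n$ be arbitrary. If LIKQ holds at the root $x^*$ and $\lozenge_{x^*}F$ is open near $x^*$, then Algorithm 1 converges fast at $x^*$.*

*Proof.* For $x,\check x,\hat x$ in a small fixed ball about $x^*$, the switching variables of the model with $\sigma_i^*\ne0$ keep their signs. Replace their absolute values by multiplication with $\sigma^*_i$. This gives a PL map $G=G_{\check x,\hat x}$ that agrees with the model on that ball.

The map $G$ has an ANF (4) in the remaining switching variables, with coefficients continuous in $(\check x,\hat x)$. At $\check x=\hat x=x^*$ we have $Z=Dg^{\sigma^*}(x^*)$ and $G(x^*+u)=P_0(u)$ for all $u$. In particular, $G$ is open for these reference points.

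By LIKQ there is a fixed matrix $H$ that completes $Z$ to an invertible square matrix for all reference points near $x^*$. Put
$$T(z,w)=\begin{bmatrix}Z\\H\end{bmatrix}^{-1}\begin{bmatrix}z-c-L|z|\\w\end{bmatrix}.$$
As $L$ is strictly lower triangular, $T$ is a homeomorphism. Its inverse sends $x$ to $(z,Hx)$, where $z$ is computed from (4). The Lipschitz constants of $T$ are bounded by some $\ell$. Moreover,
$$G(T(z,w))=b+JT(z,w)+Y|z|$$
is an affine function of $(z,w,|z|)$ whose coefficients are continuous in the reference points.

Hence $G\circ T$ varies continuously in the Lipschitz seminorm, and so $\kappa(G\circ T)$ is continuous. It is positive at $(x^*,x^*)$, and thus at least some $\kappa_0>0$ nearby. With $\mu=2\ell/\kappa_0$, Lemma 2.1 gives
$$\operatorname{dist}(x,G^{-1}(0))\le\mu\|G(x)\|\qquad(x\in\mathbb R^n).$$

Taking $x=\hat x$ gives a root of $G$ within $\mu\|F(\hat x)\|$ of $\hat x$. Now take for $x$ a root $a$ of $F$ nearest to $\hat x$. By (3), we obtain a root of $G$ within $(1+\frac{\mu\gamma}2\|a-\check x\|)\operatorname{dist}(\hat x,S)$ of $\hat x$. For reference points close to $x^*$, both roots lie in the ball where $G$ is the model. So the step bound holds, and Proposition 3.5 applies. ∎

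### 4.2 Exceptional Right-Hand Sides

We use the Sard–Federer theorem [Fed69, Thm. 3.4.3] in the following form. Under a $C^\infty$ map from a submanifold of $\mathbb R^n$ to $\mathbb R^m$, the image of the set where the rank is at most $r$ has Hausdorff dimension at most $r$.

**Theorem 4.2.** (Failure has codimension three) *Let $F:\mathcal D\subseteq\mathbb R^n\to\mathbb R^m$ be PCS with smooth elementals of class $C^\infty$, and let $m\ge3$. There is a set $\mathcal E\subset\mathbb R^m$ of Hausdorff dimension at most $m-3$ with the following property. For $y\notin\mathcal E$, Algorithm 1 applied to $F-y$ converges fast at every solution of $F(x)=y$ at which $F$ is metrically regular. For every $n>m\ge3$, the bound $m-3$ is best possible.*

*Proof.* Put $\mathcal E=\{F(x):\operatorname{corank}(F,x)\ge3\}$. Subtracting $y$ does not change the corank, so the convergence claim follows from Theorem 3.6(c).

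For a signature $\sigma$ and a possibly empty set $I$ of components of $g^\sigma$, consider the $C^\infty$ manifold
$$M_{\sigma,I}=\{x\in U_\sigma:\ g_I^\sigma(x)=0,\ Dg_I^\sigma(x)\text{ has full row rank}\}.$$
Let $\operatorname{corank}(F,x)\ge3$, and let $\sigma$ attain the minimum in the definition of the corank. Then $g^\sigma(x)=0$ and $F^\sigma(x)=F(x)$. Choose $I$ so that the rows of $Dg_I^\sigma(x)$ form a basis of the row space of $Dg^\sigma(x)$.

Now $x\in M_{\sigma,I}$, and the tangent space at $x$ is $\ker Dg^\sigma(x)$. So the restriction of $F^\sigma$ to $M_{\sigma,I}$ has rank at most $m-3$ at $x$. There are finitely many pairs $(\sigma,I)$, and the Sard–Federer theorem gives the dimension bound. Sharpness follows from Remark 3.12. ∎

## 5 Conclusion and Final Remarks

We have extended the convergence theorem for open piecewise linearizations from isolated roots of square systems to underdetermined systems. The algorithms and their orders are unchanged, and the limit is asymptotically a nearest root. Metric regularity is sufficient for one or two equations, and at the nonisolated roots of one-parameter problems. For smooth elementals of class $C^\infty$, it is sufficient in all dimensions outside a set of right-hand sides of codimension three. The folded Hopf map shows that none of these dimension bounds can be improved.

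The obstruction concerns exact steps. By (3), the root of $F$ nearest to the current iterate solves the model equation up to a second order residual. Theorem 3.10 therefore does not affect methods that tolerate such a residual.

Two matters remain open. Our radius of convergence comes from a compactness argument, whereas [RLSG18] gives an explicit radius in the square case. Also, we have not addressed the cost of finding a nearest root of a model, which can be high already for square systems.
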